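# Sharp iteration exponents for $k$-means on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of iterations of Lloyd's algorithm on $n$ weighted points of the real line. Dasgupta (2003) gave a linear bound for $k\le 4$ centroids, and the order of growth for $k\ge5$ has remained open. We show that it is $\Theta(n^{3/2})$ for $k=5$, and that the exponent tends to exactly $2$ as $k$ grows. Our main construction takes $\Omega(n^{2-1/N})$ iterations with $2N+2$ centroids for each fixed $N$, and $\Omega(n^2/\log^2 n)$ iterations with $O(\log n)$ centroids. We complement it with an $O(kn^2)$ upper bound that holds for all weights and all spreads. Like Tang and Monteleoni, we describe $k$-means as a walk on finitely many classes of centroids. For the lower bounds, we prescribe the walk first and then build data that follow it with positive margin. For the general upper bound, we measure progress against stationary configurations of zero margin.

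## 1 Introduction

Lloyd's algorithm [8], or batch $k$-means, was designed to quantize scalar signals, and it is still routinely applied to histograms. In the plane it can take exponentially many iterations [14]. Its original one-dimensional setting is less well understood. Does the linear bound for four centroids [5] extend to five? How much slower does the algorithm become as centroids are added? Is there a limit to the slowdown? We answer these questions for weighted data.

A dataset consists of points $x_1<\dots<x_n$ with positive weights. From distinct seeds $C^0=(c_1^0<\dots<c_k^0)$, the algorithm repeats two steps for $t\ge1$.

**Step 1.** Set $A^t=v(C^{t-1})$, the clustering that assigns each point to its nearest centroid.

**Step 2.** Set $C^t=m(A^t)$, the weighted means of the clusters.

Ties go to the left, and a centroid that receives no point is removed, as in [1]. Neither event occurs in our lower-bound constructions. The *length* of a run is the least $t$ with $A^{t+1}=A^t$. We write $T(n,k)$ for the largest length over all datasets with at most $n$ points and all choices of at most $k$ seeds.

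**Notation.** Superscripts index iterations and subscripts index positions. The interval $(a,b]$ stands for the points $x_{a+1},\dots,x_b$. Its weighted mean $\mu(a,b)$ is strictly increasing in both $a$ and $b$. A clustering with $\kappa$ clusters is given by its *cuts* $0=a_0<a_1<\dots<a_\kappa=n$.

## 2 Related work and our contributions

Counting clusterings [7] gives $T(n,k)=O(n^{k-1})$ for fixed $k$. For unweighted points on the line, Dasgupta [5] proved an $O(n)$ bound when $k\le4$. Har-Peled and Sadri [6] proved an $O(n\Delta^2)$ bound, where $\Delta$ is the spread, and an $\Omega(n)$ lower bound for $k=2$. See [3] for a survey. We know of no published superlinear lower bound on the line, and of no published upper bound polynomial in $n$ and $k$.

**Slow instances.** Superpolynomial runs were constructed by Arthur and Vassilvitskii [2] in high dimension and by Vattani [14] in the plane. We borrow two devices from these works: heavy points that anchor centroids, and gadgets that restart smaller gadgets. Manthey and van Rhijn [9] showed that the Hartigan–Wong method, which uses a different update, can take exponentially many steps on the line.

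**The walk on equivalence classes.** To analyze stochastic $k$-means, Tang and Monteleoni [13] view the batch algorithm as an alternation of $v$ and $m$. Centroid vectors that induce the same clustering form a class, and a run is a walk on the finitely many classes. A positive margin keeps a perturbed vector in its class, and progress is measured relative to stationary points. They use this to bound the decay of the cost and do not study worst-case iteration counts. We use margins to realize walks of our choosing. Our progress measure uses configurations resembling the boundary stationary points that their genericity assumption excludes.

**Sign changes.** Our upper bounds use a principle going back to Sturm: in a monotone system with nearest-neighbor coupling, two solutions cannot gain crossings [10, 12]. Building a stationary quantizer one cell at a time is also classical [8, 11].

**Our contributions.** Our main result, Theorem 1, gives nearly quadratic runs with few centroids. Its key step repeats an entire run $B$ times at the price of two extra centroids, while reusing the points that account for most of the iterations. Theorem 2 shows that the limiting exponent $2$ cannot be exceeded. Theorem 3 determines the exact order for $k=5$, the first case beyond Dasgupta's bound. The lower bounds use integer weights, which are polynomial in $n$ when $k$ is fixed. The upper bounds allow arbitrary weights.

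## 3 Walks on the classes of batch $k$-means

This section develops two tools. The first turns suitable integer sequences into runs, and the second limits how long a run can be. Proofs are in Appendix A.

### 3.1 Prescribing a walk

Place $K+1$ heavy points at equal distances, and put a group of light points near each of the $K$ midpoints. We call these groups *sites*. Up to a constant, let $z_j$ be the weight at site $j$ assigned to the cluster on its left. To first order, the $j$-th centroid is displaced in proportion to $z_{j-1}+z_j$. The $j$-th bisector is therefore displaced in proportion to $z_{j-1}+2z_j+z_{j+1}$.

**Definition 1 (Itineraries).** An *itinerary* of length $\tau$ is a sequence $z(0),\dots,z(\tau)\in\mathbb Z^K$. With $z_0=z_{K+1}=0$, the *field* at site $j$ is
$$f_j(t)=z_{j-1}(t)+2z_j(t)+z_{j+1}(t).$$
For $t<\tau$, the *pair* of site $j$ at time $t$ consists of the field $f_j(t)$ and the *output* $z_j(t+1)$. The itinerary is *consistent* if, at each site, a strictly larger output always has a strictly larger field. Its *size* is the sum over $j$ of the number of distinct values taken by $z_j$.

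Consistency lets us place the light points with a positive margin, and that margin absorbs the error of the first-order approximation.

**Lemma 1.** *Consider a consistent itinerary of length $\tau\ge1$ and size $S$, with $|z_j(t)|\le R$ and $z(t+1)\neq z(t)$ throughout. There is a dataset of at most $S+1$ points, with integer weights at most $100R^2$, on which a run with $K+1$ centroids has length at least $\tau$. Its first $\tau$ iterations have no ties and no empty clusters.*

### 3.2 Boundary stationary points as a measure of progress

For the analysis only, extend the data to points $x_h$, $h\in\mathbb Z$, by adding unit-weight points at unit spacing on both sides. Let $\mathcal M=\{\mu(a,b):0\le a<b\le n\}$. This finite set contains every centroid computed in Step 2.

**Definition 2 (References).** A *reference* consists of strictly increasing integers $h_p$, called *markers*, and reals $g_p\notin\mathcal M$, for $p\in\mathbb Z$, such that
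$$\mu(h_{p-1}-1,h_p-1)<g_p<\mu(h_{p-1},h_p),\tag{1}$$
$$g_p+g_{p+1}=2x_{h_p}.\tag{2}$$
For a clustering $A$, let $\Psi(A)$ be the number of its clusters that contain no marker.

By (2), each marked point lies on a bisector of the centroids $g_p$. By (1), each $g_p$ lies between the means obtained by breaking its two ties to the right and to the left. Any single cell extends to such a configuration.

**Lemma 2.** *Fix integers $h_{-1}<h_0$. For all but countably many $g_0$ satisfying (1) at $p=0$, the triple $(h_{-1},h_0,g_0)$ extends to a reference.*

**Lemma 3.** *Fix a reference and let $A'=v(m(A))$. Then $\Psi(A')\le\Psi(A)$. The inequality is strict if, for some $p$, either*

1. *a centroid smaller than $g_p$ receives exactly the cluster $(h_{p-1},h_p]$, or*
2. *a centroid larger than $g_p$ receives exactly the cluster $(h_{p-1}-1,h_p-1]$.*

## 4 Worst-case analysis on the line

We first describe how to restart a run, and then outline the proofs of the main theorems.

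### 4.1 Restarting a run

By Lemma 1, we need itineraries that are much longer than their size. Some sites must therefore return to the same values many times.

The difficulty is that a cut can move left only if it or a neighbor moved left in the previous iteration, and likewise for moves to the right. A motion that will later reset a site must be kept going until it is needed. Keeping it going uses up values at another site, which then needs resetting too.

We give the sites two roles. Even sites are *crawlers*, which advance in small steps and reuse their values. Odd sites are *walls*, which move rarely and reset the crawlers. If the two walls beside a crawler move by opposite amounts, its field is unchanged, so it can repeat its earlier motion exactly.

For odd $K\ge3$, define directions $e_j$ as follows. Put $e_{K-1}=e_K=1$, and $e_j=(-1)^{(K-2-j)/2}$ for odd $j\le K-2$. Put $e_j=0$ for even $j\le K-3$.

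**Definition 3 (Restartable itineraries).** A consistent itinerary of length $\tau\ge1$ with $z(0)=0$ is *restartable* if:

- **(R1)** Whenever $e_j\ne0$ and $t<\tau$, we have $0\le e_jz_j(t)\le e_jz_j(\tau)$ and $e_jf_j(t)<e_jf_j(\tau)$.
- **(R2)** There is $\lambda\ge0$ with $z_j(\tau)=\lambda e_j$ for all $j\le K-2$. Also, $z_j(1)=0$ whenever $e_j=0$.
- **(R3)** The sequence $z_K(t)$ is non-decreasing.

It has *pause at most $\rho$* if $z_K$ takes each value at most $\rho$ times.

**Proposition 1.** *Let $B\ge2$. Suppose a restartable itinerary has $K$ sites, length $\tau$, pause at most $\rho$, and at most $\omega$ values at each wall. Then there is a restartable itinerary with $K+2$ sites, length $B(\tau+6)$ and pause at most $\rho+1$, in which*

1. *each wall takes at most $B(\omega+6)$ values;*
2. *the new crawler takes at most $B(\rho+1)+1$ values;*
3. *crawler $K-1$ takes one more value than before, and the other old crawlers take no more values than before.*

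*The largest absolute entry grows by a factor of at most $80B\rho$.*

Part 3 is the source of the gain: the length is multiplied by $B$, while the old crawlers need only one new point in total.

### 4.2 Proof sketch of main theorems

Start with one crawler that advances for $B^N$ steps and a wall that moves once every $B^{N-1}$ steps. Apply Proposition 1 a total of $N-1$ times. Each site then has $O(B^N)$ values, and the length is at least $B^{2N-1}$.

**Theorem 1.** *For all integers $N\ge1$ and $B\ge2$,*
$$T\big(20NB^N,\;2N+2\big)\ \ge\ B^{2N-1},$$
*and the weights can be taken to be integers of magnitude $B^{O(N^2)}$. In particular:*

1. *for fixed $k\ge4$, $\;T(n,k)=\Omega_k\big(n^{2-1/(\lfloor k/2\rfloor-1)}\big)$;*
2. *for $k\ge2\log_2n$, $\;T(n,k)=\Omega(n^2/\log^2n)$.*

For the upper bound, attach two references to each interval of the data, one for each side from which a centroid can arrive at its mean. By Lemma 3, every centroid move lowers one of the resulting $n(n+1)$ potentials, and none of them ever rises.

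**Theorem 2.** *For all $n$ and $k$, $\;T(n,k)\le(k-1)n(n+1)+2$.*

**Remark.** Theorems 1 and 2 give $T(n,k)=n^{2\pm o(1)}$ whenever $k\to\infty$ and $k=n^{o(1)}$, however slowly $k$ grows. They also show that $2$ is the least $\alpha$ for which a bound $T(n,k)\le F(k)\,n^\alpha$ can hold with some function $F$.

With five centroids there are four movable cuts. The outer two move $O(n)$ times in total. Between their moves, the inner two can travel in opposite directions, and $\ell$ such steps span a rectangle of area at least $\ell^2$. We show that these rectangles are disjoint subsets of an $n\times n$ square, so the average of $\ell$ is $O(\sqrt n)$. A shortened restart attains this bound.

**Theorem 3.** $\;(1-o(1))(n/3)^{3/2}\le T(n,5)\le\sqrt2\,n^{3/2}+O(n)$.

## 5 Discussion and open problems

We have determined the exponent of $n$ for five centroids and its limit as the number of centroids grows. Three questions remain.

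First, we do not know the exact exponent for a fixed $k\ge6$. Second, for large $k$ our bounds differ by a factor of $k$, up to logarithms. Third, our lower bounds count distinct points and rely on weights. Replacing weights by repeated points loses the gain, so the order of growth for unweighted data and fixed $k\ge5$ is still open. Both of our upper bounds apply in that case.

## References

[1] D. Arthur, B. Manthey, H. Röglin. Smoothed analysis of the $k$-means method. *J. ACM* 58(5), 2011.

[2] D. Arthur, S. Vassilvitskii. How slow is the $k$-means method? *SoCG*, 2006.

[3] J. Blömer, C. Lammersen, M. Schmidt, C. Sohler. Theoretical analysis of the $k$-means algorithm: a survey. arXiv:1602.08254.

[4] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[5] S. Dasgupta. How fast is $k$-means? *COLT*, p. 735, 2003.

[6] S. Har-Peled, B. Sadri. How fast is the $k$-means method? *Algorithmica* 41:185–202, 2005.

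[7] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[8] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inf. Theory* 28(2):129–137, 1982.

[9] B. Manthey, J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for $k$-means clustering. *STACS*, 2024.

[10] H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo IA* 29, 1982.

[11] J. Max. Quantizing for minimum distortion. *IRE Trans. Inf. Theory* 6(1), 1960.

[12] J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. *SIAM J. Math. Anal.* 15, 1984.

[13] C. Tang, C. Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1610.04900.

[14] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* 45, 2011.

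## Appendix A: Proofs for Section 3

### Proof of Lemma 1

**The data.** Put $H=100R^2$. Let $y_{j,0}<\dots<y_{j,s_j}$ be the outputs of site $j$, and write $\ell_j=y_{j,0}$ and $u_j=y_{j,s_j}$. Set $u_0=\ell_{K+1}=0$.

For $1\le i\le s_j$, let $\theta_{j,i}$ be $\frac12$ plus the largest field among the pairs of site $j$ with output below $y_{j,i}$. By consistency, $\theta_{j,i}$ is strictly increasing in $i$, $|\theta_{j,i}|\le4R$, and
$$f_j(t)>\theta_{j,i}\iff z_j(t+1)\ge y_{j,i},\qquad |f_j(t)-\theta_{j,i}|\ge\tfrac12.\tag{3}$$

The dataset has two kinds of points:

- anchors of weight $H$ at $2r-1+(u_{r-1}+\ell_r)/H$, for $1\le r\le K+1$;
- light points of weight $y_{j,i}-y_{j,i-1}$ at $2j+\theta_{j,i}/(2H)$.

There are at most $S+1$ points. Each anchor is within $0.02$ of its odd integer, and each light point is within $0.02$ of its even integer.

**The intended walk.** For $t\ge1$, define a clustering $\hat A^t$ as follows. Anchor $r$ belongs to cluster $r$. Light point $(j,i)$ belongs to cluster $j$ if $y_{j,i}\le z_j(t)$, and to cluster $j+1$ otherwise. For $t\ge0$ put
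$$\hat c_r^{\,t}=2r-1+\frac{z_{r-1}(t)+z_r(t)}{H}.$$

Cluster $r$ of $\hat A^t$ has light weight $\alpha=u_{r-1}-z_{r-1}(t)$ on its left and $\beta=z_r(t)-\ell_r$ on its right. Consider the weighted sum of $x-\hat c_r^{\,t}$ over this cluster. The anchor contributes $\alpha-\beta$. For a light point, $x-\hat c_r^{\,t}$ is within $4R/H$ of $-1$ on the left and of $+1$ on the right. The main terms cancel and $\alpha+\beta\le4R$, so the sum has absolute value at most $16R^2/H$. The cluster has weight at least $H$, hence
$$\big|m(\hat A^t)_r-\hat c_r^{\,t}\big|\le\frac{16R^2}{H^2}<\frac1{4H}.\tag{4}$$

**The margin.** The $j$-th bisector of $\hat c^{\,t}$ is $2j+f_j(t)/(2H)$. By (3), for $t<\tau$ the vector $\hat c^{\,t}$ induces $\hat A^{t+1}$, and every point is at distance at least $1/(4H)$ from each of these bisectors. By (4), $m(\hat A^t)$ lies in the same class as $\hat c^{\,t}$.

Starting from $C^0=\hat c^{\,0}$, we therefore have $A^t=\hat A^t$ for $1\le t\le\tau$, without ties or empty clusters. Consecutive clusterings differ because consecutive vectors $z(t)$ differ. ∎

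### Proof of Lemma 2

By (1), $x_{h_{-1}}<g_0<x_{h_0}$. Given $h_p$ and $g_p<x_{h_p}$, put $g_{p+1}=2x_{h_p}-g_p$, which exceeds $x_{h_p}$. Let $h_{p+1}$ be the least $b>h_p$ with $\mu(h_p,b)>g_{p+1}$. It exists because these means tend to infinity.

The mean $\mu(h_p-1,h_{p+1}-1)$ is either $x_{h_p}$ or a proper weighted average of $x_{h_p}<g_{p+1}$ and $\mu(h_p,h_{p+1}-1)\le g_{p+1}$. So (1) holds at $p+1$. In particular $g_{p+1}<x_{h_{p+1}}$, and the construction continues. The extension to the left is its mirror image.

Each $g_p$ equals $\pm g_0$ plus an integer combination of the $x_h$. Excluding countably many $g_0$ therefore ensures that no $g_p$ lies in $\mathcal M$. ∎

### Proof of Lemma 3

Let $a_0,\dots,a_\kappa$ be the cuts of $A$ and let $c_r=\mu(a_{r-1},a_r)$. Let $a_0',\dots,a_\kappa'$ be the new cuts before empty clusters are removed. Define integer heights
$$q_r=\max\{p:h_p\le a_r\}-r,\qquad b_r=\max\{p:g_p<c_r\}-r,$$
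and define $q_r'$ from $a_r'$ in the same way as $q_r$. Note that $q_0'=q_0$ and $q_\kappa'=q_\kappa$.

The *descent* of a finite sequence $(y_i)$ is $\sum_i\max\{y_{i-1}-y_i,0\}$. The difference $q_{r-1}-q_r$ equals one minus the number of markers in cluster $r$. So the descent of $q$ is $\Psi(A)$, and the descent of $q'$ is at least $\Psi(A')$.

*Claim 1: $b_r$ lies weakly between $q_{r-1}$ and $q_r$.* Fix an integer $s$. If both heights are at least $s$, then
$$c_r\ge\mu(h_{r+s-1},h_{r+s})>g_{r+s},$$
so $b_r\ge s$. If both are below $s$, then
$$c_r\le\mu(h_{r+s-1}-1,h_{r+s}-1)<g_{r+s},$$
so $b_r<s$.

*Claim 2: for $0<r<\kappa$, $q_r'$ lies weakly between $b_r$ and $b_{r+1}$.* If both are at least $s$, then (2) gives $(c_r+c_{r+1})/2>x_{h_{r+s}}$, so $q_r'\ge s$. If both are below $s$, then $(c_r+c_{r+1})/2<x_{h_{r+s}}$, strictly because no $g_p$ lies in $\mathcal M$. So $q_r'<s$.

Inserting a term whose value lies between those of its neighbors preserves the descent. Deleting an interior term cannot increase it. Starting from $q$, insert the $b_r$, delete the interior $q_r$, insert the interior $q_r'$, and finally delete the $b_r$. This gives $\Psi(A')\le\Psi(A)$.

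In case 1, $q_{r-1}'=q_r'=p-r>b_r$ for the centroid $r$ concerned. In case 2, $q_{r-1}'=q_r'=p-r-1<b_r$. In both cases, deleting $b_r$ strictly lowers the descent. ∎

## Appendix B: Proof of Theorem 1

Consistency is preserved by translation, by negation and by positive scaling. We also use the following immediate fact.

**Stacking rule.** Suppose the pairs of a site are split into groups, each consistent on its own. Suppose the groups can be ordered so that pairs in later groups have strictly larger fields and weakly larger outputs than pairs in earlier groups. Then the site is consistent.

### Proof of Proposition 1

**Normalization.** Multiply the given itinerary by $4\rho$, and let $R\ge4\rho$ be its largest absolute entry after this scaling. We measure all values and fields in units of $R$. The old values then lie in $[-1,1]$. With $\gamma=\rho/R\le\frac14$, all old values and fields are multiples of $4\gamma$.

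Call the last three old sites $L,P,W$ and the two new sites $P',W'$. By (R1), $L,P,W$ take values in $[0,1]$ and attain their maxima $\lambda,p,w$ at time $\tau$.

Extend the old sequence by $W(-1)=0$. Put $\xi(0)=0$, and for $0\le t\le\tau$ let
$$\xi(t+1)=\begin{cases}\xi(t)+1/R&\text{if }W(t)=W(t-1),\\0&\text{otherwise.}\end{cases}$$
The bound on the pause gives $0\le\xi\le\gamma$.

**One period.** During the *block* $0\le t\le\tau$, all old sites follow the old itinerary. During the following times we set $z_j=e_jL$ for all $j\le K-2$. The last five sites take these values:

| $t$ | $L$ | $P$ | $W$ | $P'$ | $W'$ |
|---|---|---|---|---|---|
| $0,\dots,\tau$ | $L(t)$ | $P(t)$ | $W(t)$ | $-\xi(t)$ | $-W(t-1)$ |
| $\tau+1$ | $2$ | $p$ | $w$ | $-\xi(\tau+1)$ | $-2$ |
| $\tau+2$ | $3$ | $p$ | $w$ | $-5$ | $-3$ |
| $\tau+3$ | $4$ | $p$ | $-14$ | $-5$ | $-4$ |
| $\tau+4$ | $7$ | $-3$ | $-15$ | $-5$ | $-5$ |
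| $\tau+5$ | $18$ | $-3$ | $-19$ | $-5$ | $-6$ |
| $\tau+6$ | $20$ | $0$ | $-20$ | $-5$ | $-7$ |

Extend the sequence to all $t\in\mathbb Z$ by $z(t+\tau+6)=z(t)+z(\tau+6)$. In the original units, all entries are integers. Writing $\xi$ for $\xi(\tau+1)$, the fields after the block are:

| $t$ | $f_L$ | $f_P$ | $f_W$ | $f_{P'}$ | $f_{W'}$ |
|---|---|---|---|---|---|
| $\tau+1$ | $4+p$ | $2+2p+w$ | $p+2w-\xi$ | $w-2-2\xi$ | $-4-\xi$ |
| $\tau+2$ | $6+p$ | $3+2p+w$ | $p+2w-5$ | $w-13$ | $-11$ |
| $\tau+3$ | $8+p$ | $2p-10$ | $p-33$ | $-28$ | $-13$ |
| $\tau+4$ | $11$ | $-14$ | $-38$ | $-30$ | $-15$ |
| $\tau+5$ | $33$ | $-7$ | $-46$ | $-35$ | $-17$ |
| $\tau+6$ | $40$ | $0$ | $-45$ | $-37$ | $-19$ |

The last row of each table is also the shift from one period to the next.

**Consistency.** We check each site.

*Crawlers $j\le K-3$.* By (R2), the pair at each time $\tau,\dots,\tau+5$ is $(0,0)$, since the two neighboring walls cancel. This is the old pair at time $0$. The shift changes neither values nor fields, so no new pair occurs.

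*Walls $j\le K-2$.* Multiply values and fields by $e_j$. The times $0\le t<\tau$ give the old pairs, with outputs in $[0,\lambda]$. Their fields are at least $-2$ and, by (R1), strictly below the field at time $\tau$, which is at most $3$.

The outputs at times $\tau,\dots,\tau+5$ are $2,3,4,7,18,20$. The fields at times $\tau+1,\dots,\tau+5$ are those tabulated for $L$, and are $4,6,8,14,36$ for the other walls. The next block has fields at least $38$ and outputs at least $20$. The stacking rule applies.

*Site $P$.* All periods give the same pairs. They stack in the following order.

1. Times $\tau+3$ and $\tau+4$ have fields at most $-8$ and output $-3$.
2. Time $\tau+5$ has field $-7$ and output $0$.
3. The old pairs have fields in $[0,f_P(\tau))$ and outputs in $[0,p]$.
4. Times $\tau,\tau+1,\tau+2$ have fields at least $f_P(\tau)=\lambda+2p+w$ and output $p$.

*Site $W$.* At times $0\le t<\tau$, the old field is lowered by $\xi(t)$. At times $\tau$ and $\tau+1$, the field is $p+2w-\xi(t)$ and the output is the maximum value $w$. By (R1), $p+2w$ exceeds all earlier old fields. Distinct old fields differ by at least $4\gamma$ and $\xi\le\gamma$, so these pairs are consistent.

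The pair at time $-1$ is $(-1,0)$, which has a smaller field and the minimum output. Thus the times $-1,\dots,\tau+1$ form a consistent group, with fields in $[-1,3]$ and outputs in $[0,1]$.

The next three pairs have fields in $[-5,-2]$, in $[-33,-32]$, and equal to $-38$. Their outputs are $-14,-15,-19$. The following group has fields in $[-46,-42]$ and outputs in $[-20,-19]$. These groups stack in reverse time order.

*Site $P'$.* For $0\le t\le\tau$, the field is $W(t)-W(t-1)-2\xi(t)$. If $W(t)>W(t-1)$, the field is at least $2\gamma>0$ and the output is $0$. Otherwise the pair is $(-2\xi(t),\,-\xi(t)-1/R)$. This group is consistent, with fields in $[-\frac12,1]$ and outputs in $[-\frac14,0]$.

Times $\tau+1,\dots,\tau+5$ have fields in $[-35,-1]$ and output $-5$. The next block has fields at most $-36$ and outputs at most $-5$. These groups also stack in reverse time order.

*Site $W'$.* Its values are non-increasing, so it suffices that its field strictly decreases. In the block, the field is $-\xi(t)-2W(t-1)$. In each step, either $\xi$ increases while the second term is unchanged, or the second term falls by at least $8\gamma$ while the first rises by at most $\gamma$. The field at time $\tau$ is at least $-\frac94$, and the table covers the remaining steps.

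**Restartability.** Restrict the sequence to $-2\le t\le B(\tau+6)-2$. It starts and ends at translates of row $\tau+4$.

By the tables and the bounds just proved, for each wall $j\le K-2$ the quantity $e_jz_j$ is minimal at the start and maximal at the end. Moreover, $e_jf_j$ has a strict maximum at the end.

Each of $W,P',W'$ is maximal at the start and minimal at the end, and its field has a strict minimum at the end. Indeed, in the coordinates of the last period, the final fields are $-38,-30,-15$, while all earlier fields are at least $-33,-28,-13$ respectively.

Translate the sequence so that it starts at $0$, and negate it. For $K+2$ sites, the prescribed directions are $-e_j$ for $j\le K-2$, zero at $P$, and $+1$ at $W,P',W'$. The preceding two paragraphs are therefore exactly (R1).

The total displacement of the first $K$ sites is $20B$ times their new directions. None of the old crawlers, including $P$, changes between rows $\tau+4$ and $\tau+5$. This gives (R2). Condition (R3) holds for $-W'$, and its pause is at most $\rho+1$.

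**Counting.** Each wall takes at most $\omega+5$ values per period, hence at most $B(\omega+5)+1\le B(\omega+6)$ in all. The sequence $\xi$ takes at most $\rho+1$ values, so $P'$ takes at most $B(\rho+1)+1$. Site $P$ gains only the value $-3$, and the other old crawlers gain none. Finally, every entry is at most $20B$ units in absolute value. ∎

### Completing the proof of Theorem 1

Let $\rho=B^{N-1}$, so that $\rho\ge N$. Start from
$$z(t)=\big(0,\ t,\ \lfloor t/\rho\rfloor\big),\qquad 0\le t\le B^N.$$
All fields strictly increase and all values are non-decreasing. This itinerary is restartable with $\lambda=0$. It has pause at most $\rho$ and at most $B+1$ values at each wall.

Apply Proposition 1 a total of $N-1$ times. The result has $2N+1$ sites and length at least $B^{2N-1}$.

Since $B\ge2$, each application multiplies $\omega+12$ by at most $B$. So each wall has at most $(B+13)B^{N-1}\le8B^N$ values. Each crawler has at most $B(\rho+N)+2\le3B^N$ values. The size $S$ therefore satisfies
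$$S+1\le8(N+1)B^N+3NB^N+1\le20NB^N.$$
The pause never exceeds $2\rho$, so all entries have absolute value at most $(160B^N)^N$.

In a consistent itinerary, equal fields give equal outputs. If $z(t+1)=z(t)$ for some $t$, the itinerary would be constant from then on, contradicting the strict inequality in (R1). So Lemma 1 applies, and it gives the main inequality and the bound on the weights.

For part 1, take $N=\lfloor k/2\rfloor-1$ and $B=\lfloor(n/(20N))^{1/N}\rfloor$.

For part 2, take $B=2$ and the largest $N$ with $20N2^N\le n$. Then $2N+2\le2\log_2n$ and $2^N>n/(40(N+1))$. Hence $2^{2N-1}=\Omega(n^2/\log^2n)$. ∎

## Appendix C: Proofs of Theorem 2 and Theorem 3

### Proof of Theorem 2

For each interval $(a,b]$ with $0\le a<b\le n$, use Lemma 2 to choose two references:

- one with $(h_{-1},h_0)=(a,b)$ and $g_0$ slightly below $\mu(a,b)$;
- one with $(h_{-1},h_0)=(a+1,b+1)$ and $g_0$ slightly above $\mu(a,b)$.

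In both cases, take $g_0$ so close to $\mu(a,b)$ that (1) holds and no element of $\mathcal M$ lies strictly between them.

Each of these $n(n+1)$ references has a marker in $\{1,\dots,n\}$, so its potential is at most $k-1$. Let $\Phi$ be the sum of the potentials. It is an integer between $0$ and $(k-1)n(n+1)$, and by Lemma 3 none of its terms increases along the run.

Let $t\ge1$. Suppose a centroid $c$ of $C^t$ receives a nonempty cluster $(a,b]$ with $\mu(a,b)\ne c$. Since $c\in\mathcal M$, one of the two references of that interval meets the strict case of Lemma 3. Thus $\Phi(A^{t+1})<\Phi(A^t)$.

If there is no such centroid, $C^{t+1}$ is obtained from $C^t$ by deleting unused centroids, and $A^{t+2}=A^{t+1}$. In a run of length $\tau$, the sum $\Phi$ therefore drops for every $1\le t\le\tau-2$. ∎

### Proof of Theorem 3: upper bound

**Phases.** Split the run into at most five stretches on which the number $\kappa$ of clusters is constant. Within a stretch, $a_r^{t+1}$ is a fixed non-decreasing function of $(a_{r-1}^t,a_r^t,a_{r+1}^t)$.

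Let $d^t=a^{t+1}-a^t$. Its *word* is its sequence of signs, with zeros deleted and equal consecutive signs merged.

A centroid moves in a given direction only if one of its two cuts did. A cut moves in a given direction only if one of its two centroids did. These causes appear in the same left-to-right order as their effects, and opposite moves have distinct causes. So the word of $d^{t+1}$ is a subsequence of the word of $d^t$. The run therefore splits into $O(1)$ phases, each with constant $\kappa$ and constant word.

Within a phase, the first and last movable cuts are monotone, so at most $2n$ steps move one of them. If the word has length one, all cuts are monotone and the phase has at most $4n$ steps. Otherwise, a step that moves neither outer cut must move two inner cuts. This forces $\kappa=5$ and a word of length two.

There is at most one such phase, and it remains to bound its length. Assume its word is $(+,-)$. The other case follows by negating the cuts, which preserves the monotonicity of the update. Then $a_1$ is non-decreasing and $a_4$ is non-increasing.

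**Claim.** *There are no times $s<t$ in this phase with $a_2^t<a_2^s$ and $a_3^t>a_3^s$.*

Take such times with $t-s$ minimal. The word $(+,-)$ rules out $t=s+1$. For $s<u<t$, minimality applied to $(s,u)$ and to $(u,t)$ leaves two possibilities:
$$\text{low: }\ a_2^u\le a_2^t,\ \ a_3^u\le a_3^s;\qquad\quad\text{high: }\ a_2^u\ge a_2^s,\ \ a_3^u\ge a_3^t.$$

Suppose $s+1$ is low. If $u$ is low, then $(a_2^u,a_3^u,a_4^u)\le(a_2^s,a_3^s,a_4^s)$ coordinatewise, so
$$a_3^{u+1}\le a_3^{s+1}\le a_3^s<a_3^t.$$
Hence $u+1\ne t$ and $u+1$ is low. By induction we never reach $t$, a contradiction.

Suppose $s+1$ is high. If $u$ is high, then $(a_1^u,a_2^u,a_3^u)\ge(a_1^s,a_2^s,a_3^s)$, so
$$a_2^{u+1}\ge a_2^{s+1}\ge a_2^s>a_2^t.$$
This gives the same contradiction and proves the claim.

**Disjoint rectangles.** The steps that move neither outer cut form at most $2n+1$ maximal segments. In each such step, $a_2$ increases and $a_3$ decreases. A segment from time $s$ to time $s+\ell$ thus spans the open rectangle
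$$(a_2^s,\,a_2^{s+\ell})\times(a_3^{s+\ell},\,a_3^s)\subset[0,n]^2,$$
whose area is at least $\ell^2$.

If two rectangles shared a point, the end of the earlier segment and the start of the later one would violate the claim. So the segment lengths satisfy $\sum_i\ell_i^2\le n^2$. The Cauchy–Schwarz inequality [4] gives $\sum_i\ell_i\le n\sqrt{2n+1}$. All other steps of the run number $O(n)$. ∎

### Proof of Theorem 3: lower bound

We use four sites and work in integer units. Let $B\ge2$, $\tau=B^2$ and $R=2B^2$. For $t=qB+y\le\tau$ with $0\le y<B$, put
$$z(t)=\big(0,\ \ t+B\lfloor(t+1)/B\rfloor,\ \ -y,\ \ -2Bq\big).$$
Continue as follows:

| $t$ | $z(t)$ | $f(t)$ |
|---|---|---|
| $\tau$ | $(0,\,R,\,0,\,-R)$ | $(R,\,2R,\,0,\,-2R)$ |
| $\tau+1$ | $(R,\,R,\,-1,\,-2R)$ | $(3R,\,3R-1,\,-R-2,\,-4R-1)$ |
| $\tau+2$ | $(2R,\,R,\,-5R,\,-3R)$ | $(5R,\,-R,\,-12R,\,-11R)$ |
| $\tau+3$ | $(5R,\,0,\,-5R,\,-4R)$ | $(10R,\,0,\,-14R,\,-13R)$ |

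Repeat for $B$ periods, with $z(t+\tau+3)=z(t)+z(\tau+3)$. We check consistency site by site.

*Sites 1 and 4.* The field $f_1$ strictly increases and $z_1$ is non-decreasing. The field $f_4$ strictly decreases and $z_4$ is non-increasing. In particular, consecutive vectors $z(t)$ differ.

*Site 2.* All periods give the same pairs. For $0\le t\le\tau+1$, the field strictly increases from $0$, and the outputs are positive and non-decreasing. The remaining pair $(-R,0)$ stacks below these.

*Site 3.* Let $0\le t\le\tau$. If $y\le B-2$, the pair is $(-y,-y-1)$. If $y=B-1$, it is $(1,0)$. This group is consistent, with fields in $(-B,1]$ and outputs in $(-B,0]$. The next two pairs have fields $-R-2$ and $-12R$, both with output $-5R$. The following group has fields at most $1-14R$ and outputs at most $-5R$. The stacking rule applies.

The four sites take at most $3B+1$, $B^2+1$, $B^2+1$ and $B(B+3)+1$ values. The length is at least $B^3$. Lemma 1 gives
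$$T\big(3(B+1)^2+2,\;5\big)\ge B^3.$$
Choosing the largest $B$ with $3(B+1)^2+2\le n$ completes the proof. ∎
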